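\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\so{\mathfrak{so}}
\def\eps{\varepsilon}

\title{A HAM-SANDWICH THEOREM FOR WIDTHS AND UNIVERSAL COVERS WITH THE LARGEST NUMBER OF SLABS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A universal cover is a set that contains a congruent copy of every set of diameter one. Makeev showed that an intersection of more than $n(n+1)/2$ concentric slabs of width one in $\R^n$ is never a universal cover. We prove a ham-sandwich theorem for widths, and deduce that his bound is attained in every dimension by an explicit polytope. For $n\ge4$ we also determine all extremal covers whose normals are thick, meaning that they are not crowded into a subspace and that an isometry carrying all but two of them to normals is a symmetry. Such an intersection of $n(n+1)/2$ slabs is a universal cover if and only if an explicit polynomial over $\F_2$ is non-zero.
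\end{abstract}

\section{Introduction}

Borsuk-Ulam's theorem turns a symmetry of a system of equations into the existence of a solution. Kawasaki \cite{Kawasaki} applied it to optimal-value functions. For a non-empty compact set $A\subset\R^n$ and a unit vector $u$, put
\[
\psi_A(u):=\frac12\Bigl(\max_{x\in A}\langle u,x\rangle+\min_{x\in A}\langle u,x\rangle\Bigr).
\]
This function is odd, and the hyperplane $\langle u,x\rangle=\psi_A(u)$ halves the width of $A$ in the direction $u$. We call it a \textit{bisector} of $A$. The last theorem of \cite{Kawasaki} says that $n$ full-dimensional compact sets have a common bisector.

A classical problem asks how many bisectors of one set, with prescribed mutual angles, can be made to pass through one point. If the set has diameter one and the normals form a congruent copy of a finite set $X$, then the set lies in a congruent copy of
\[
P(X):=\{x\in\R^n\mid |\langle a,x\rangle|\le 1/2\ \ (a\in X)\}.
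\]
When this is always possible, $P(X)$ is a \textit{universal cover}. P\'al's regular hexagon \cite{Pal} is the first example. Makeev \cite{Makeev94} showed that $|X|\le n(n+1)/2$ is necessary, see also Chen \cite{Chen}. He conjectured that the edge directions of a regular simplex attain this bound. For $n=3$ this was proved by Makeev \cite{Makeev97}, by Hausel, Makai and Sz\H{u}cs \cite{HMS}, and by Kuperberg \cite{Kuperberg}. Kuperberg also showed that the topological obstruction for the simplex vanishes when $n\ge4$, and noted that this does not decide the geometric question. In $\R^4$, where the bound is ten, L\'angi \cite{Langi} proved that any seven directions give a universal cover. To our knowledge, the bound was known to be attained only for $n\le3$.

This paper has two main results. The first is that the bound is attained for every $n\ge 2$: the polytope
\begin{equation}\label{cover}
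|x_i|+|x_j|\le\frac1{\sqrt2}\quad(i<j,\ i+j\le n+1),\qquad |x_i|\le\frac12\quad(2i\le n+1)
\end{equation}
has $n(n+1)$ facets and is a universal cover (Theorem \ref{thm:sharp}).

The second is a converse of Borsuk-Ulam's theorem for this problem. Let $n\ge4$, and let $X$ consist of $n(n+1)/2$ directions spanning $\R^n$. We call $X$ \textit{thick} if
\begin{enumerate}
\item[(a)] every linear subspace of codimension $c$, where $2\le c\le n-2$, misses at least $\binom{c+1}2+2$ directions of $X$, and
\item[(b)] every orthogonal map that carries all but at most two directions of $X$ into $X$ preserves $X$.
\end{enumerate}
Condition (a) asks for only two directions more than any universal cover with $n(n+1)/2$ slabs must have (Lemma \ref{lem:bound}). For thick $X$ we prove that $P(X)$ is a universal cover if and only if the polynomial $\Pi(X)$ defined by (\ref{Pi}) is non-zero (Theorem \ref{thm:main}). In particular, such a cover must be invariant under all even sign changes in some orthonormal basis. The criterion can fail without thickness, and we do not classify the covers that are not thick.

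In Section 2, we restate the problem in terms of odd functions. In Section 3, we prove the ham-sandwich theorem and the first result. In Section 4, we compute the parity of the number of solutions. In Section 5, we cancel solutions in pairs and obtain the second result. The idea of cancelling along an arc is Whitney's \cite{Whitney}, and Mabillard and Wagner \cite{MW} used it to prove a converse for Tverberg-type problems. In Section 6, we examine special cases, among them Makeev's polytope, which fails the criterion for $n\ge4$.

Throughout, $n\ge2$ and $N:=\binom n2=\dim O(n)$. A \textit{system} is a finite set of pairwise non-parallel unit vectors spanning $\R^n$. When systems are compared or intersected, $a$ and $-a$ are identified. Smooth means $C^\infty$.

\section{Parametrized Family of Bisectors}

In this section, we reduce the covering problem to equations with parameter $g\in O(n)$. A function is \textit{linear on} a set if it agrees there with a linear function on $\R^n$. The first lemma is essentially \cite[Proposition 1]{Kuperberg}.

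\begin{lemma}\label{lem:equiv}
For a system $X$, the following are equivalent.
\begin{enumerate}
\item[(1)] Every continuous odd $f:S^{n-1}\to\R$ is linear on $gX$ for some $g\in O(n)$.
\item[(2)] For every non-empty compact $A$ there is $g\in O(n)$ such that the bisectors of $A$ with normals in $gX$ have a common point.
\item[(3)] $P(X)$ is a universal cover.
\item[(4)] Statement (1) holds for every smooth odd $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $f=\psi_A$ in (1) gives (2). If $A$ has diameter one and $z$ is the common point in (2), then $A\subset z+gP(X)$, which gives (3). For smooth odd $f$ and small $\eps>0$, the function $1/2+\eps f$ is the support function of a body $A$ of constant width one. The inclusion $A\subset z+gP(X)$ forces $\eps f(ga)=\langle z,ga\rangle$ for $a\in X$. So (3) implies (4). Finally (4) implies (1) by uniform approximation and compactness of $O(n)$.
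\end{proof}

We call such a system \textit{universal}. Most of our general position arguments use the next lemma.

\begin{lemma}\label{lem:avoid}
Let $Y$ be a manifold, $Y_0\subset Y$, and let $Q$ be a finite-dimensional vector space. Let $F:Y\times Q\to\R^k$ be smooth and affine in $q\in Q$. If $F(y,\cdot)$ has rank greater than $\dim Y$ for every $y\in Y_0$, then $F(\cdot,q)$ has no zero in $Y_0$ for almost every $q$.
\end{lemma}
\begin{proof}
Over a neighborhood of any point of $Y_0$, some $\dim Y+1$ components of $F$ form a submersion. Their zero set has dimension $\dim Q-1$, so its projection to $Q$ is a null set. Countably many such neighborhoods cover $Y_0$.
\end{proof}

Often $Q$ will be the space of odd polynomials of degree at most $D$. For given $k$ and large $D$, these take arbitrary values and differentials at any $k$ pairwise non-parallel points of the sphere. We always take $D$ large enough. The case $c=0$ of the following lemma is Makeev's bound, and the proof is his dimension count.

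\begin{lemma}\label{lem:bound}
If $X$ is universal, then a subspace $L$ of codimension $c$ contains at most $\binom{n+1}2-\binom{c+1}2$ vectors of $X$.
\end{lemma}
\begin{proof}
The linear isometric embeddings $g:L\to\R^n$ form a manifold of dimension $N-\binom c2$. Linearity on $g(X\cap L)$ imposes at least $|X\cap L|-(n-c)$ independent conditions on an odd polynomial. By Lemma \ref{lem:avoid}, the second number cannot exceed the first.
\end{proof}

\section{Ham-Sandwich Theorem for Widths}

In this section, we construct extremal covers. We use a Borsuk-Ulam theorem for frames. It is implicit in Fadell and Husseini \cite{FH}, and is the case $k=n$ of Chan, Chen, Frick and Hull \cite[Theorem 1.1]{CCFH}.

\begin{lemma}\label{lem:frame}
Let $F_i:O(n)\to\R^{n-i}$ $(i=1,\dots,n)$ be continuous functions of the columns $v_1,\dots,v_n$. Suppose that $F_i$ is odd in $v_i$ and even in every other column. Then $F_1,\dots,F_n$ have a common zero.
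\end{lemma}

Consider a graph on $\{1,\dots,n\}$, with multiple edges and loops allowed. A loop adds one to the degree of its vertex. To a loop $\sigma$ at $i$ we attach $X_\sigma:=\{e_i\}$. To an edge $\sigma=ij$ with $i<j$ we attach an angle $\theta_\sigma\in(0,\pi/2)$ and the pair
\[
X_\sigma:=\{\cos\theta_\sigma\,e_i\pm\sin\theta_\sigma\,e_j\}.
\]

\begin{theorem}\label{thm:ham}
Suppose that $\deg i\le n+1-i$ for every $i$. Let a continuous odd function $f_\sigma$ on $S^{n-1}$ be given for every edge or loop $\sigma$. Then there are $g\in O(n)$ and $z\in\R^n$ such that
\[
f_\sigma(ga)=\langle z,ga\rangle\quad\mbox{for all $\sigma$ and all }a\in X_\sigma .
\]
In particular, for any non-empty compact sets $A_\sigma$ there is $g$ such that all the bisectors of the sets $A_\sigma$ with normals in $gX_\sigma$ pass through one point.
\end{theorem}
\begin{proof}
Write $v_i=ge_i$. For a loop at $i$, put $y_{\sigma,i}:=f_\sigma(v_i)$. For an edge $ij$, put $f^\pm:=f_\sigma(\cos\theta_\sigma\,v_i\pm\sin\theta_\sigma\,v_j)$ and
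\[
y_{\sigma,i}:=\frac{f^++f^-}{2\cos\theta_\sigma},\qquad
y_{\sigma,j}:=\frac{f^+-f^-}{2\sin\theta_\sigma}.
\]
Reversing $v_i$ replaces $(f^+,f^-)$ by $(-f^-,-f^+)$, and reversing $v_j$ replaces it by $(f^-,f^+)$. Hence each $y_{\sigma,k}$ is odd in $v_k$ and even in the other columns.

Equality of all the numbers $y_{\sigma,k}$ at a vertex $k$ amounts to at most $n-k$ equations with this symmetry. By Lemma \ref{lem:frame} there is $g$ for which these numbers have a common value $z_k$ at every vertex $k$. At an isolated vertex put $z_k=0$. Then $z=\sum z_kv_k$ has the required property.
\end{proof}

The graph with $n$ loops at the vertex $1$ gives Kawasaki's theorem. Another graph gives our first main result.

\begin{theorem}\label{thm:sharp}
For every $n\ge2$, the largest size of a universal system in $\R^n$ is exactly $n(n+1)/2$. It is attained by the normals of the polytope (\ref{cover}).
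\end{theorem}
\begin{proof}
Join $i$ and $j$ whenever $i+j\le n+1$, allowing $i=j$. We call this the \textit{staircase graph}. Its degrees are $\deg i=n+1-i$. For any choice of angles, $X=\bigcup X_\sigma$ is a system of $\sum\deg i=n(n+1)/2$ vectors. Theorem \ref{thm:ham} with $f_\sigma=f$ for all $\sigma$ shows that $X$ is universal. The angles $\pi/4$ give (\ref{cover}). The upper bound is Lemma \ref{lem:bound}.
\end{proof}

Quadratic size is possible only for special normals.

\begin{theorem}\label{thm:generic}
If $k\ge2n$, then almost every system of $k$ vectors is not universal.
\end{theorem}
\begin{proof}
Let $Q$ be the space of odd polynomials $q$ in one variable of degree less than $2k$. If $x\mapsto q(x_1)$ is linear on $gX$, then $q(\langle u,\cdot\rangle)$ is linear on $X$ for $u=g^{-1}e_1$. Consider the pairs $(u,X)$ for which the numbers $|\langle u,a\rangle|$ $(a\in X)$ take exactly $k-j$ non-zero values. They form a semialgebraic set of dimension at most $(k+1)(n-1)-j$. At such a pair, linearity imposes at least $k-j-n$ independent conditions on $q$. So the triples $(u,X,q)$ satisfying these conditions form a set of dimension at most
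\[
k(n-1)+\dim Q+(2n-1-k).
\]
Almost every pair $(X,q)$ lies outside its projection.
\end{proof}

Thus the number seven in L\'angi's theorem cannot be raised, although some systems of ten vectors in $\R^4$ are universal.

\section{Parity of the Number of Solutions}

In this section, we define the polynomial $\Pi(X)$ and show that it counts solutions modulo two. From now on $n\ge3$, $m:=N+n=n(n+1)/2$, and $X=\{a_1,\dots,a_m\}$ is a system whose last $n$ vectors form a basis. Let $G\subset O(n)$ be its finite symmetry group.

Write $a_i=\sum_{j>N}\kappa_{ij}a_j$ for $i\le N$. The \textit{test map} $s=s^f:O(n)\to\R^N$ of a smooth odd function $f$ is given by
\begin{equation}\label{test}
s_i(g):=f(ga_i)-\sum_{j>N}\kappa_{ij}f(ga_j)\qquad(i=1,\dots,N).
\end{equation}
It vanishes exactly when $f$ is linear on $gX$, and then we call $g$ a \textit{solution}. The solutions form a union of \textit{orbits} $gG$.

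We call $f$ \textit{regular} if $0$ is a regular value of $s$. By parametric transversality, almost every odd polynomial of large degree is regular. A regular $f$ has finitely many solutions. After orienting $O(n)$, each has an \textit{index} $\pm1$, the sign of the Jacobian of $s$. The indices add up to zero on each component of $O(n)$, because a map from a closed oriented $N$-manifold to $\R^N$ has degree zero.

Let $H$ be the group of diagonal matrices in $SO(n)$, that is, of even sign changes. We identify its characters with the linear forms in the integral domain
\[
\F_2[w_1,\dots,w_n]/(w_1+\dots+w_n),
\]
where $w_i$ stands for the $i$-th diagonal entry. A real representation $V$ of $H$ is a sum of characters. Let $E(V)$ be the product of the corresponding linear forms.

For an $H$-invariant system $X'$, let $E(X')$ be this product for the space of odd functions on $X'\cup-X'$. Explicitly, the $H$-orbit of $a\in X'$ contributes once each character $\chi$ such that $ha=\chi(h)a$ whenever $ha=\pm a$. For instance, $e_i$ contributes $w_i$, and a pair $X_{ij}$ of Section 3 contributes $w_iw_j$. Define
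\begin{equation}\label{Pi}
\Pi(X):=\sum_{X'}E(X'),
\end{equation}
where $X'$ runs over the distinct $H$-invariant systems of the form $gX$ with $g\in SO(n)$.

We need the localization formula modulo two, see e.g.\ \cite[Section 5.3]{AP}. Let $H$ act smoothly on a closed $N$-manifold $M$ with finitely many fixed points, and let $V$ be an $H$-vector bundle of rank $N$ on $M$. Then the top Stiefel-Whitney number of $V$ equals
\begin{equation}\label{local}
\sum_{x\in M^H}E(V_x)/E(T_xM).
\end{equation}

\begin{lemma}\label{lem:parity}
The sum (\ref{Pi}) is finite. Let $f$ be regular, and let $\eps\in\F_2$ be the parity of the number of orbits of solutions that meet a given component of $O(n)$. Then
\[
\Pi(X)=\eps\prod_iw_i\prod_{i<j}(w_i+w_j).
\]
In particular, $X$ is universal if $\Pi(X)\ne0$.
\end{lemma}
\begin{proof}
Composing $f$ with a reflection exchanges the components, so we may consider $SO(n)$. Let $M=SO(n)/(G\cap SO(n))$ be the manifold of rotated copies $X'$ of $X$. As in \cite{Kuperberg}, let $V$ be the bundle whose fiber at $X'$ consists of the odd functions on $X'\cup-X'$ modulo the linear ones. Restriction of $f$ gives a section of $V$ transverse to zero. So $\eps$ is the top Stiefel-Whitney number of $V$.

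The fixed points of $H$ on $M$ are the systems in (\ref{Pi}). The tangent space at each of them is $\so(n)$ with the adjoint action. Its characters $w_i+w_j$ are non-zero since $n\ge3$. Hence the fixed points are isolated, and there are finitely many. Moreover $E(V_{X'})=E(X')/\prod w_i$. Now (\ref{local}) gives the formula. The last assertion holds because a function without solutions is regular and has $\eps=0$.
\end{proof}

\section{Modification of the Odd Function}

In this section, $n\ge4$ and $X$ is thick. We remove two orbits of solutions by changing $f$ near finitely many arcs on the sphere. The difficulty is that such a change affects every copy of $X$ that meets these arcs, and so may create solutions far from the ones being removed.

For $J\subset X$, let $r(J)$ be its rank and put $\nu(J):=|J|-r(J)$. The function $\nu$ is monotone under inclusion. Put
\[
d(r):=N-\binom{n-r}2 .
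\]
The orthogonal maps with prescribed values on a set of rank $r$, if there are any, form a submanifold of codimension $d(r)$. Condition (a) gives $\nu(J)\le d(r)-2$ when $J$ has rank $r$ with $2\le r\le n-2$. This also holds for $r=1$, since $d(1)=n-1$.

\begin{lemma}\label{lem:count}
Let $J\subset X$ have rank $r\ge1$, and suppose that $r\le n-2$ or $|J|\le m-3$. Then for every $a\in X$,
\[
\nu(J)\le|J|-r(J\setminus\{a\})\le d(r)-2 .
\]
\end{lemma}
\begin{proof}
Only the second inequality needs proof. If $r=1$, the middle term is at most $1\le n-3$. Let $r\ge2$ and $r':=r(J\setminus\{a\})$. If $r'\ge n-1$, the middle term is at most $m-3-(n-1)=N-2=d(r)-2$. If $r'=r\le n-2$, use (a). If $r'=r-1\le n-2$, the middle term is
\[
\nu(J\setminus\{a\})+1\le d(r-1)-1\le d(r)-2.\qedhere
\]
\end{proof}

A \textit{small change} of a regular $f$ is the addition of a smooth odd function of sufficiently small $C^1$ norm. It preserves regularity, moves each solution slightly without changing its index, and creates no others. For $\xi\in\so(n)$, we write $ds(\xi)$ for the derivative of $s$ at $g$ in the direction $g\xi$.

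For $k\le N$ put $X_k:=\{a_1,\dots,a_k\}\cup\{a_{N+1},\dots,a_m\}$. The first $k$ formulas in (\ref{test}) define a linear map $\R^{X_k}\to\R^k$ whose kernel consists of the linear functions. Counting dimensions, we see that
\begin{equation}\label{rank}
\mbox{the functions vanishing on $J\cap X_k$ have image of dimension }k-\nu(J\cap X_k).
\end{equation}

\begin{lemma}\label{lem:ends}
After a small change, a regular $f$ has the following properties.
\begin{enumerate}
\item[(1)] If $g,g'$ are solutions in different orbits, then $gX\cap g'X=\emptyset$.
\item[(2)] If $0\ne\omega\in\so(n)$ satisfies $ds_1(\omega)=\dots=ds_{N-1}(\omega)=0$ at a solution, then $\omega a\ne0$ for all $a\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Consider the pairs $(g,gh)$ with $h\notin G$ and $X\cap hX=J$, where $J$ has rank $r\ge1$. By (b), $|J|\le m-3$. These pairs lie in finitely many manifolds of dimension $2N-d(r)$. For an odd polynomial $q$, the map $q\mapsto(s^{f+q}(g),s^{f+q}(gh))$ has rank
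\[
(2m-|J|)-(2n-r)=2N-\nu(J)>2N-d(r).
\]
So Lemma \ref{lem:avoid} applies.

(2) Next add an odd polynomial that vanishes on $gX$ for all solutions $g$. Its differentials at these points are arbitrary. Suppose that $J=\{a\in X\mid\omega a=0\}$ has rank $r\ge1$. Then $r\le n-2$, since $\omega$ is skew-symmetric and non-zero. The unit vectors $\omega$ with this $J$ lie in a sphere of dimension $N-d(r)-1$. By (\ref{rank}), the vector $(ds_i(\omega))_{i<N}$ depends on the polynomial with rank at least $N-1-\nu(J)$, which is larger. Apply Lemma \ref{lem:avoid} again.
\end{proof}

Let $I=[0,1]$. For a smooth path $\gamma:\R\to O(n)$ put $\omega(t):=\gamma(t)^{-1}\gamma'(t)$. We call $\gamma$ \textit{good} if it satisfies the following conditions.
\begin{enumerate}
\item[(G1)] The map $(t,a)\mapsto\gamma(t)a$ embeds $I\times(X\cup-X)$ in $S^{n-1}$.
\item[(G2)] For each $t\in I$, the map $\omega(t)$ is injective on every plane spanned by two vectors of $X$, and the form $\langle\omega(t)x,y\rangle$ vanishes identically on at most one of these planes.
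\item[(G3)] Let $k\le m$. For $l=1,\dots,k$, let $B_l$ be the set of orthogonal maps that take prescribed values in $X\cup-X$ on some subset of $X$. Then the map $(g,t_1,\dots,t_k)\mapsto(g^{-1}\gamma(t_l))_l$, defined for distinct $t_l\in(-1,2)$, is transverse to $B_1\times\dots\times B_k$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Every smooth path is a $C^1$ limit on $I$ of good paths.
\end{lemma}
\begin{proof}
Consider $\gamma(t)\exp Z(t)$, where $Z$ is an $\so(n)$-valued polynomial of degree at most $m$ with small coefficients. On $(-1,2)$, its values at up to $m$ distinct times depend submersively on $Z$. So does $\omega(t)$ at one time. Parametric transversality gives (G3) for almost every $Z$.

A skew-symmetric map kills some non-zero vector of a given plane in codimension $n-2\ge2$. Its form vanishes on two given different planes in codimension $2$. So (G2) holds for almost every $Z$, and then the map in (G1) is an immersion. Finally, the equation $\gamma(t)a=\pm\gamma(t')b$ with $t\ne t'$ has codimension $n-1\ge3$ and only two variables. This gives (G1).
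\end{proof}

Fix a good path $\gamma$. Put $\Gamma_a:=\gamma(I)a\cup-\gamma(I)a$ and $\Gamma:=\bigcup_{a\in X}\Gamma_a$. By (G1) there is a smooth even function $\tau$ on the sphere with $\tau(\gamma(t)a)=t$ for $t\in I$ and $a\in X$.

We call $f$ \textit{adapted} if the following holds: whenever $g\notin\gamma(I)G$ and $gX$ meets $\Gamma$, there is no $a\in X$ for which $f$ is linear on $gX\setminus\Gamma_a$.

\begin{lemma}\label{lem:adapt}
A regular $f$ can be made adapted by an arbitrarily small change that leaves $s\circ\gamma$ unchanged on $I$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a smooth even function with zero set $\Gamma$. Let $Q$ consist of the odd functions
\[
x\mapsto\langle z(\tau(x)),x\rangle+\zeta(x)q(x),
\]
where $z$ is an $\R^n$-valued polynomial of degree at most $m$ and $q$ is an odd polynomial of degree at most $D$. Each of them is linear on $\gamma(t)X$ for every $t\in I$.

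Let $g\notin\gamma(I)G$, and suppose that $gX$ meets $\Gamma$. Let $t_1,\dots,t_k\in I$ be the distinct times at which
\[
J_l:=\{b\in X\mid\gamma(t_l)b\in\pm gX\}
\]
is non-empty, and put $r_l:=r(J_l)$. We have $1\le k\le m$ by (G1), and $|J_l|\le m-3$ by (b). Fix the sets $J_l$ and the values of $g^{-1}\gamma(t_l)$ on them. There are finitely many possibilities. By (G3), the tuple $(g,t_1,\dots,t_k)$ then lies in a manifold of dimension $N+k-\sum d(r_l)$.

A member of $Q$ can be prescribed to be any linear function on each $\gamma(t_l)J_l$, independently for each $l$, and to take any values on $gX\setminus\Gamma$. Hence the restrictions of $Q$ to $gX\setminus\Gamma_a$, taken modulo linear functions, form a space of dimension at least
\[
m-n-\sum_l\bigl(|J_l|-r(J_l\setminus\{a\})\bigr)\ \ge\ N+2k-\sum_ld(r_l),
\]
by Lemma \ref{lem:count}. This exceeds the dimension of the manifold. By Lemma \ref{lem:avoid}, adding almost any member of $Q$ makes $f$ adapted.
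\end{proof}

The next lemma allows changes of any size, provided that their supports are thin.

\begin{lemma}\label{lem:thin}
Let $f$ be adapted, let $i\le N$, and let $\phi$ denote a smooth odd function.
\begin{enumerate}
\item[(1)] Let $K\subset I$ be compact. Suppose that for each $t\in K$ there is $j\ne i$ with $s_j(\gamma(t))\ne0$. Then $\pm\gamma(K)a_i$ has a neighborhood such that, for every $\phi$ supported in it, $f$ and $f+\phi$ have the same solutions and their test maps agree near these solutions.
\item[(2)] Let $U$ be an open neighborhood of $\gamma(I)$. Then $\Gamma_{a_i}$ has a neighborhood such that, for every $\phi$ supported in it, the same conclusion holds for the solutions outside $UG$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_\rho$ be the closed $\rho$-neighborhood of the set in question. In (2) we consider only $g\notin UG$. If $\phi$ is supported in $V_\rho$ and $g$ is a solution for $f$ or for $f+\phi$, then $f$ is linear on $gX\setminus V_\rho$. It suffices to show that for small $\rho$ this forces $gX\cap V_\rho=\emptyset$.

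Otherwise let $\rho\to0$, and take a limit $g$ of counterexamples. Then $gX$ meets the set in question, and $f$ is linear on $gX\setminus\Gamma_{a_i}$. Since $f$ is adapted, $g\in\gamma(t)G$ for some $t\in I$. In (2) this contradicts $g\notin UG$. In (1), condition (G1) shows that $t\in K$ and that $f$ is linear on $\gamma(t)(X\setminus\{a_i\})$. Then $s_j(\gamma(t))=0$ for all $j\ne i$, a contradiction.
\end{proof}

To control derivatives along $\gamma$, put
\[
L_J(t):=\{\xi\in\so(n)\mid\xi a\in\R\,\omega(t)a\ \ (a\in J)\}\qquad(J\subset X).
\]

\begin{lemma}\label{lem:kernel}
Let $t\in I$, and let $J$ have rank $r\ge1$. Then $\dim L_J(t)\le N-d(r)+1$ if $|J|\ne2$, and $\dim L_J(t)\le N-d(2)+2$ if $|J|=2$.
\end{lemma}
\begin{proof}
Write $\xi a=\mu_a\omega a$ for $a\in J$. The numbers $\mu_a$ determine $\xi$ up to a skew-symmetric map vanishing on $J$, and such maps form a space of dimension $N-d(r)$. So it suffices to show that all $\mu_a$ are equal when $|J|\ge3$.

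If $r=2$, any three vectors of $J$ satisfy a relation with non-zero coefficients, and the claim follows because $\omega$ is injective on their plane. If $r\ge3$, choose $a\in J$ outside the exceptional plane of (G2), if there is one. For $b\in J\setminus\{a\}$, skew-symmetry gives $(\mu_a-\mu_b)\langle\omega a,b\rangle=0$, and the second factor is non-zero.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $f$ be regular. Let $g_0,g_1$ be solutions of opposite indices that lie in the same component of $O(n)$ and in different orbits. Then there is a regular function with exactly two orbits of solutions fewer than $f$.
\end{lemma}
\begin{proof}
We change $f$ several times and keep its name.

\textit{Step 1: choice of the arc.} Apply Lemma \ref{lem:ends}. Choose a smooth path $\gamma$ from $g_0$ to $g_1$ such that $p:=s\circ\gamma$ satisfies
\begin{equation}\label{endjet}
p(0)=p(1)=0,\qquad p'(0)=(0,\dots,0,1)=-p'(1).
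\end{equation}
Approximate it by a good path, again called $\gamma$. By Lemma \ref{lem:ends}, the $2m$ directions $\gamma(0)a,\gamma(1)a$ stay apart as the approximation improves, and their velocities stay away from zero. The errors in (\ref{endjet}) tend to zero. Hence a small change of the values and differentials of $f$ at these points restores (\ref{endjet}). From now on $\gamma$ is fixed, and $g_0,g_1$ denote its ends.

For $a\in X$ and a smooth function $\varphi$ on the sphere, write
\[
[\varphi]_a(x):=\beta(x)\varphi(x)-\beta(-x)\varphi(-x).
\]
Here $\beta\ge0$ is a bump function that equals $1$ near $\gamma(I)a$, and whose support misses the other arcs of $\Gamma$ and is as close to $\gamma(I)a$ as we wish. For $i\le N$ and $g$ near $\gamma(I)$, adding $[\varphi]_{a_i}$ to $f$ adds $\varphi(ga_i)$ to $s_i(g)$ and leaves the other $s_j(g)$ unchanged. In particular, adding $[u\circ\tau]_{a_i}$ adds $u$ to $p_i$.

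\textit{Step 2: values along the arc.} Choose $\eta>0$ with $p_N>0$ on $(0,2\eta]\cup[1-2\eta,1)$, and put $K:=[\eta,1-\eta]$. For $i<N$, the function $p_i$ vanishes to second order at $0$ and $1$. Cutting it off very near these points is therefore a small change, after which $p_i=0$ near $0$ and $1$. By Sard's theorem, a further small change of $p_1,p_2$, supported in $(0,1)$, gives $(p_1,p_2)\ne0$ on $K$.

Make $f$ adapted by Lemma \ref{lem:adapt}. Add $[u\circ\tau]_{a_N}$, where $u$ is supported in $K$ and $p_N+u>0$ on $(0,1)$. For a thin bump function, Lemma \ref{lem:thin} (1) shows that the solutions and their indices do not change. Now $p_N>0$ on $(0,1)$. For $i=1,\dots,N-1$ in turn, make $f$ adapted again and remove $p_i$ in the same way. Lemma \ref{lem:thin} (1) applies because $p_i|_I$ has compact support in $(0,1)$. We arrive at
\begin{equation}\label{flat}
p_1=\dots=p_{N-1}=0\ \mbox{ on }I,\qquad p_N>0\ \mbox{ on }(0,1).
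\end{equation}

\textit{Step 3: derivatives of $s_1,\dots,s_{N-2}$.} For each $a\in X_{N-2}$ add $[\varphi_a]_a$, where
\begin{equation}\label{tilt}
\varphi_a(x):=\langle\lambda_a,\ x-\gamma(\tau(x))a\rangle,\qquad\lambda_a\in\R^n.
\end{equation}
These additions vanish on $\Gamma$, so (\ref{flat}) is kept. As $\lambda_a$ varies, the differential of $\varphi_a$ at $\gamma(t)a$ runs through all covectors that vanish on $\gamma'(t)a$. So the differential of $g\mapsto\varphi_a(ga)$ at $\gamma(t)$ runs through the annihilator of $L_{\{a\}}(t)$. We claim that for almost every $\lambda=(\lambda_a)$, the following hold at $\gamma(t)$ for all $t\in I$:
\begin{enumerate}
\item[(i)] $ds_1,\dots,ds_{N-2}$ are linearly independent;
\item[(ii)] their common kernel meets $L_{\{a_{N-1}\}}(t)$ only in $\R\,\omega(t)$.
\end{enumerate}

For (i), note that a non-trivial combination of $s_1,\dots,s_{N-2}$ has the form $\sum_{a\in J}\mu_af(ga)$. Here $J\subset X_{N-2}$, all $\mu_a$ are non-zero, and $\sum\mu_aa=0$. In particular $|J|\ge3$. Put $r:=r(J)$. We have $\nu(J)\le d(r)-2$. This is Lemma \ref{lem:count} if $r\le n-2$, and otherwise it follows from $\nu(J)\le\nu(X_{N-2})=N-2$. The pairs $(t,\mu)$ with $\|\mu\|=1$ lie in a manifold of dimension $\nu(J)$. The differential of the combination depends affinely on $\lambda$ with rank $N-\dim L_J(t)\ge d(r)-1$. So Lemma \ref{lem:avoid} gives (i).

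For (ii), take a unit vector $\xi\in L_{\{a_{N-1}\}}(t)$ orthogonal to $\omega(t)$. Put $J:=\{a\mid\xi\in L_{\{a\}}(t)\}$ and $r:=r(J)$. Since $\dim L_J(t)\ge2$, Lemma \ref{lem:kernel} gives $r\le n-2$. The space $L_J(t)\cap\omega(t)^\perp$ is the kernel of a matrix depending smoothly on $t$. Near any $t_0$, it is therefore contained in a smooth family of subspaces whose dimension is the one at $t_0$. Thus the pairs $(t,\xi)$ with a given $J$ lie in finitely many manifolds of dimension at most $N-d(r)$, or at most $N-d(2)+1$ if $|J|=2$.

By (\ref{rank}), the vector $(ds_i(\xi))_{i\le N-2}$ depends on $\lambda$ with rank
\[
N-2-\nu(J\cap X_{N-2})\ \ge\ N-2-\nu(J\setminus\{a_{N-1}\})\ \ge\ N-d(r)+1.
\]
The last inequality is Lemma \ref{lem:count} with $a=a_{N-1}\in J$. If $|J|=2$, the rank is $N-2$, which exceeds $N-d(2)+1$ because $d(2)=2n-3\ge5$. So Lemma \ref{lem:avoid} gives (ii).

Fix a small $\lambda$ satisfying (i) and (ii). Both properties persist under small changes that keep (\ref{flat}), so we may also assume that $f$ is adapted.

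\textit{Step 4: derivative of $s_{N-1}$.} By (i) and (\ref{flat}), there is a smooth basis $\xi_1,\dots,\xi_{N-2},\xi,\omega$ of $\so(n)$ along $I$ with
\[
ds_i(\xi_j)=\delta_{ij},\qquad ds_i(\xi)=ds_i(\omega)=0\qquad(i,j\le N-2).
\]
Put $b(t):=ds_{N-1}(\xi(t))$. Since $ds_{N-1}(\omega)=0$, the Jacobian of $s$ in this basis is $b(t)p_N'(t)$. The indices at the two ends are opposite, and so are the signs of $p_N'$. Hence $b(0)b(1)>0$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $b>0$ near both ends.

By (ii), $\xi(t)\notin L_{\{a_{N-1}\}}(t)$. Use (\ref{tilt}) with $a=a_{N-1}$, now letting $\lambda_a$ be a smooth function of $\tau(x)$ with compact support in $(0,1)$. In this way we can add to $b$ any smooth function with compact support in $(0,1)$. We choose it so that $b>0$ on $I$. This keeps (\ref{flat}), and keeps $s_1,\dots,s_{N-2}$ near $\gamma(I)$. For a thin bump function it also keeps the solutions, by Lemma \ref{lem:thin} (1). Now $ds_1,\dots,ds_{N-1}$ are independent along $\gamma(I)$. Make $f$ adapted once more.

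\textit{Step 5: cancellation.} Near $\gamma(I)$, the set $C:=\{s_1=\dots=s_{N-1}=0\}$ is a smooth curve containing $\gamma(I)$. Along $C$, the function $s_N$ changes sign at $g_0$ and at $g_1$. Choose an open neighborhood $U$ of $\gamma(I)$ so small that $s_N<0$ on $(C\cap U)\setminus\gamma(I)$, and that the open sets $Ua$ $(a\in X\cup-X)$ are pairwise disjoint. The solutions in $UG$ are then exactly $g_0G\cup g_1G$.

Take a constant $\Lambda>\max_Ip_N$, and add $[-\Lambda]_{a_N}$ with a thin bump function supported in $Ua_N$. On $U$ this leaves $s_1,\dots,s_{N-1}$ unchanged, does not increase $s_N$, and makes $s_N$ negative on $\gamma(I)$. So no solution remains in $U$, nor in $UG$. By Lemma \ref{lem:thin} (2), the solutions outside $UG$ and the test map near them are unchanged.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:main}
Let $n\ge4$, and let $X$ be a thick system of $n(n+1)/2$ vectors in $\R^n$. Then $P(X)$ is a universal cover if and only if $\Pi(X)\ne0$.

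In that case $X$ is invariant under all even sign changes in some orthonormal basis. If moreover $X$ has an orientation-reversing symmetry, as it always does for odd $n$, then $X$ is symmetric in $n$ mutually orthogonal hyperplanes.
\end{theorem}
\begin{proof}
Sufficiency is Lemma \ref{lem:parity}. Suppose that $\Pi(X)=0$, and take a regular $f$ with the smallest number of orbits of solutions. Assume that some component of $O(n)$ contains a solution. By Lemma \ref{lem:parity}, this component meets at least two orbits of solutions. Both indices occur in it, since their sum is zero. Hence it contains two solutions of opposite indices in different orbits, and Lemma \ref{lem:cancel} contradicts the choice of $f$. So $f$ has no solution, and $X$ is not universal by Lemma \ref{lem:equiv}.

If $\Pi(X)\ne0$, the sum (\ref{Pi}) is non-empty, so some copy of $X$ is $H$-invariant. Suppose in addition that $G\not\subset SO(n)$. Then the reflection $\rho$ in the first coordinate permutes the systems $X'$ in (\ref{Pi}). It commutes with $H$, so $E(\rho X')=E(X')$, and the terms with $\rho X'\ne X'$ cancel in pairs. Thus some $X'$ is invariant under $H$ and $\rho$, that is, under all sign changes.
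\end{proof}

\section{Special Cases of $X$}

In this section, we show that both outcomes of Theorem \ref{thm:main} occur for every $n\ge4$, and that thickness cannot be omitted.

\begin{example}
Let $n\ge4$. Take the staircase graph, with angles such that the numbers $\tan(\theta_\sigma/2)$ are algebraically independent. The resulting system $X$ is universal by the proof of Theorem \ref{thm:sharp}. We check that it is thick.

Let $L$ have codimension $c$ with $1\le c\le n-2$, and let $e_i$ $(i\in S)$ be a basis of $\R^n/L$. An edge or loop with $j$ vertices in $S$ has at least $j$ vectors outside $L$. So $L$ misses at least $\sum_{i\in S}\deg i$ vectors. If $e_1\notin L$, we may take $1\in S$, and the sum is at least $n+\binom c2\ge\binom{c+1}2+2$. If $e_1\in L$, both vectors of each edge $1i$ $(i\in S)$ are missed. This adds $c$ to a sum that is at least $\binom{c+1}2$. Hence (a) holds. The same count shows that $e_n^\perp$ is the only hyperplane missing at most two vectors.

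Let $h\in O(n)$ carry $J\subset X$ into $X$, where $|J|\ge m-2$. We now count loops as edges. For two vectors on different edges with a common vertex, the absolute value of their inner product determines the unordered pair of edges. So $h$ either keeps both vectors on their own edges or exchanges the two edges. The edges represented in $J$ are at least three in number and form a connected graph, because the only bridge of the staircase graph is the pendant edge $1n$. One of them meets two others, and its vectors in $J$ must stay on it. By connectedness every vector of $J$ stays on its edge.

Thus $h$ only changes signs of coordinates of each $a\in J$. Since inner products are preserved, the sign applied to a given coordinate does not depend on $a$. So $h$ agrees with a diagonal orthogonal matrix on the span of $J$, which is $\R^n$ or $e_n^\perp$. Therefore $h$ is diagonal, and (b) holds.
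\end{example}

\begin{example}
Let $n\ge4$, and let $X$ consist of the edge directions of a regular simplex. A subspace of dimension $r=n-c$ contains at most $\binom{r+1}2$ of them. So it misses at least $\binom{c+1}2+rc$, which gives (a). After any two edges are deleted, the complete graph stays connected, and the remaining vectors generate the root lattice. An orthogonal map as in (b) therefore maps this lattice into itself, and so preserves the set $X\cup-X$ of its shortest non-zero vectors. Hence $X$ is thick.

Here $G=S_{n+1}\times\{\pm1\}$. An involution in $S_{n+1}$ fixes a subspace of dimension at least $(n-1)/2>1$, so its negative is not a reflection. Thus the reflections in $G$ are the transpositions, and at most $(n+1)/2<n$ of their mirrors are mutually orthogonal. By Theorem \ref{thm:main}, Makeev's polytope is not a universal cover for $n\ge4$.
\end{example}

\begin{example}
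In $\R^4=\R^2\oplus\R^2$, let $X$ consist of seven equally spaced directions in the first plane and three directions in the second plane that have no mirror symmetry. Let $f$ be continuous and odd. Apply Theorem \ref{thm:ham} to three edges $12$ and one loop at $1$. This makes $f$ linear on a copy of the seven directions. In the orthogonal plane one equation remains. It changes sign under a half turn, so it has a solution. Hence $X$ is universal, and it has ten vectors.

On the other hand, $G\cap SO(4)\cong\mathbb Z/14\times\mathbb Z/2$ has no subgroup isomorphic to $H$. So $\Pi(X)=0$. This system violates (a), since the first plane misses only three directions.
\end{example}

\end{document}
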